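# Lower bounds and a dichotomy for mixed integer covers on minor-closed classes of graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed integer vertex covers of a tree have an extended formulation of polynomial size. We ask how far beyond trees this model stays tractable when the data are written in binary and the graph need not be bipartite.

Two families of graphs, which we call combs and stars, decide the question. If a minor-closed class contains all combs or all stars, then linear optimization is NP-hard on it, and some instances with $n$ nodes need extended formulations of size $2^{n^{\Omega(1)}}$. On every other minor-closed class one can optimize in time $n^{O(\log n)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, the logarithmic exponent is necessary for one such class.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes, let $I\subseteq V$ and let $b\in\mathbb Q^E$. The *mixed integer vertex covers* of $G$ form the set

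$$S^{(G,I)}=\{x\in\mathbb R^V \mid x_i+x_j\ge b_{ij},\ ij\in E;\ \ x_i\in\mathbb Z,\ i\in I\}.$$

For a class $\mathcal G$ of graphs, $\mathrm{MIC}(\mathcal G)$ is the problem of minimizing $cx$ over $S^{(G,I)}$, given $G\in\mathcal G$, $I$, and rational $b,c$ in binary. We write $k$ for a common denominator of the entries of $b$.

For bipartite $G$, Conforti, Wolsey and Zambelli [9], building on Conforti, Di Summa, Eisenbrand and Wolsey [8], describe $\mathrm{conv}(S^{(G,I)})$ by an extended formulation with $O(k|E|)$ inequalities. Their main results concern trees, which cover several mixing sets from production planning. On a tree only polynomially many fractional parts are needed, so the formulation can be made polynomial whatever the value of $k$ [9, Remark 7]. Zambelli [17] has recently shown that one can optimize in strongly polynomial time on every bipartite graph.

A minor-closed class that goes beyond forests contains a triangle, so these results do not cover it. We determine which of these classes are NP-hard, assuming that NP has no quasi-polynomial algorithms. The answer involves three kinds of graphs.

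- The *chain* $\Delta_r$ consists of $r$ disjoint triangles, the $i$th with two distinguished nodes $p_i\neq q_i$, and the edges $q_ip_{i+1}$, $1\le i<r$.
- The *comb* $\mathrm{Comb}_r$ is obtained from $\Delta_r$ by attaching to each $p_i$ a path with two new nodes.
- The *star* $\mathrm{Star}_r$ consists of $r$ disjoint copies of $\Delta_r$ and a center adjacent to the node $p_1$ of each copy.

Section 2 presents two small gadgets. In Section 3 we use them to prove that $\mathrm{MIC}(\mathcal G)$ is NP-hard whenever a minor-closed class $\mathcal G$ contains all combs or all stars. In this case extended formulations of size $2^{n^{\Omega(1)}}$ are necessary. Thus the polynomial formulation for trees does not extend even to graphs whose cycles are pairwise disjoint triangles.

Section 4 shows that there is no third obstruction: every other minor-closed class admits a quasi-polynomial algorithm. The closest structural result we know is due to Bougeret, Jansen and Sau [5], who characterize by bridge-depth the minor-closed parameterizations of ordinary vertex cover that have polynomial kernels. In their setting long chains are the only obstruction. Here long chains alone are not enough for hardness.

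In Section 5 we show that "quasi-polynomial" cannot be improved to "polynomial", unless the Exponential Time Hypothesis (ETH) fails. Under ETH there is therefore a minor-closed class on which the problem is neither polynomial nor NP-hard.

## 2 Folds and teeth

Let $S_0=S^{(G,I)}$. Given rational affine functions $f_1,\dots,f_h$, put $S_j=\{x\in S_{j-1}\mid f_j(x)=0\}$. We call $f_1,\dots,f_h$ a *face sequence* if $f_j\ge0$ on $S_{j-1}$ for every $j$, and we call $S_h$ its *zero set*.

**Lemma 1** *For a face sequence, $\mathrm{conv}(S_h)$ is a face of $\mathrm{conv}(S_0)$. One can decide whether $S_h\ne\emptyset$ by minimizing at most $h$ linear functions of polynomial encoding length over $S_0$.*

*Proof:* Each $\mathrm{conv}(S_j)$ is a face of $\mathrm{conv}(S_{j-1})$. Suppose we know that $S_{j-1}\neq\emptyset$. The polyhedron $\mathrm{conv}(S_0)$ is generated by points and rays of polynomial encoding length [7, Section 4.8]. At a generating point, the first nonzero value among $f_1,\dots,f_j$, if any, is positive. The same holds for their linear parts at a generating ray.

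Hence, for a large $M$ of polynomial encoding length, $\sum_{i\le j}M^{j-i}f_i$ is nonnegative on $S_0$, and it vanishes at a generating point only if $f_1,\dots,f_j$ all do. Its minimum is zero exactly when $S_j\ne\emptyset$. □

A *triangle from $t$ to $s$* uses a further continuous variable $y$. Its constraints and its associated function are

$$t+s\ge0,\quad t+y\ge0,\quad s+y\ge0;\qquad \varphi=2t+s+2y.$$

A *fold from $t$ to $t'$ with offset $a$* is such a triangle, with $s$ continuous, together with

$$s+t'\ge a;\qquad \psi=\varphi+(s+t'-a).$$

A *tooth at $t$* is a path with a continuous variable $u$ and an integer variable $z$:

$$t+u\ge0,\quad u+z\ge\tfrac12;\qquad \chi=t+2u+z-1.$$

Repeated folding is the device of Ben-Tal and Nemirovski [3], and the tooth is a variant of the basic mixed integer rounding set. The point of combining them is that the convex cost of one cancels the concave cost of the other.

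**Lemma 2**

*(i) In a triangle, $\varphi\ge|t|+\big|s-|t|\big|$. Moreover $\varphi=|t|$ if and only if $s=|t|$ and $y=-t$.*

*(ii) In a fold, $\psi\ge|t|+\big|t'-(a-|t|)\big|$. Moreover $\psi=|t|$ if and only if $s=|t|$, $y=-t$ and $t'=a-|t|$. We then call the fold exact.*

*(iii) In a tooth, $\chi\ge-|t|$. Equality can be attained if and only if $|t|\le1/2$. It forces $z=1$ if $t>0$ and $z=0$ if $t<0$.*

*Proof:* From $y\ge-\min\{s,t\}$ we get $\varphi\ge t+|s-t|$, with equality only for the smallest $y$. This proves (i) for $t\ge0$. If $t<0$, then $s\ge|t|$ and $t+|s-t|=s$, which again gives (i). Part (ii) follows by the triangle inequality.

For given $t$ and $z$, the least value of $\chi$ is $\max\{z-1-t,\ t-z\}$. If $z\ge1$ this is at least $-|t|$, with equality exactly when $z=1$ and $0\le t\le1/2$. If $z\le0$ it is at least $-|t|$, with equality exactly when $z=0$ and $-1/2\le t\le0$. □

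An *arm* at a variable $\lambda$, with offsets $a_0,\dots,a_N$, consists of a *first edge* $\lambda+t_1\ge a_0$ and of folds from $t_i$ to $t_{i+1}$ with offset $a_i$, $i=1,\dots,N$. We denote their functions by $\psi_i$. If the first edge is tight and all folds are exact, then $t_i=\tau_i$, where

$$\tau_1=a_0-\lambda,\qquad \tau_{i+1}=a_i-|\tau_i|.$$

Our reductions start from Subset Sum, with items $\alpha_1,\dots,\alpha_N\ge0$ and target $\beta$. After scaling we may assume

$$0\le\beta\le A:=\sum_i\alpha_i<2^{-N-3}.$$

We use two sequences of offsets,

$$a_0=\tfrac12,\quad a_i=2^{-i-1};\qquad a'_0=\tfrac12+2\beta-A,\quad a'_i=a_i+\alpha_i\qquad(i=1,\dots,N),\tag{1}$$

and write $\tau_i,\tau'_i$ for the corresponding functions of $\lambda$.

**Lemma 3** *We have $\tau_{N+1}=\tau'_{N+1}=0$ if and only if $\lambda=\frac12-\sum_{i=1}^N\varepsilon_ia_i$ for some $\varepsilon\in\{\pm1\}^N$ with $\sum_{i:\varepsilon_i=1}\alpha_i=\beta$. In this case all $|\tau_i|$ and $|\tau_i'|$ are less than $1/2$, and $\tau_i$ has sign $-\varepsilon_{i-1}\varepsilon_i$ for $2\le i\le N$.*

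*Proof:* If $\tau_{N+1}=0$, then $\tau_i=\pm(a_i-\tau_{i+1})$ shows that $\tau_1=\sum_i\varepsilon_ia_i$ for some signs $\varepsilon_i$. Conversely, suppose $\tau_1$ has this form. Since $a_i>\sum_{j>i}a_j$ for $i\ge1$, induction gives $\tau_i=-\varepsilon_{i-1}\sum_{j\ge i}\varepsilon_ja_j$ for $i\ge2$, so $\tau_{N+1}=0$. The same argument applies to $a'$.

Thus both functions vanish exactly when $a_0-\lambda=\sum_i\varepsilon_ia_i$ and $a'_0-\lambda=\sum_i\varepsilon'_ia'_i$ for some $\varepsilon,\varepsilon'$. The difference of these equations is

$$\sum_i(\varepsilon'_i-\varepsilon_i)a_i=2\beta-A-\sum_i\varepsilon'_i\alpha_i .$$

The left side is a multiple of $2^{-N}$, and the right side has absolute value at most $2A<2^{-N}$. So the equation holds exactly when both sides vanish, that is, when $\varepsilon=\varepsilon'$ and $\sum_{i:\varepsilon_i=1}\alpha_i=\beta$. The last assertions follow from the formula for $\tau_i$ and from $\sum_{i\ge1}a_i'<1/2$. □

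**Example.** With offsets $1/2,\ 1/4,\ 1/8$ we have $\tau_3=\frac18-\big|\frac14-|\frac12-\lambda|\big|$. This vanishes at $\lambda=1/8,\ 3/8,\ 5/8,\ 7/8$. Each further fold from (1) doubles the number of zeros. ■

## 3 Combs and stars

A *string* is obtained from a path, its *spine*, by choosing some edges and adding for each one a new node adjacent to its two ends. A string with teeth at some spine nodes is a minor of a comb. A graph made of disjoint strings, each joined to a common center at one end of its spine, is a minor of a star.

The *size* of an extended formulation is its number of inequalities. The minimum size does not increase when we pass to a face or to a linear image.

**Theorem 4** *Let $\mathcal G$ be a minor-closed class that contains all combs or all stars. Then $\mathrm{MIC}(\mathcal G)$ is NP-hard. Furthermore, for infinitely many $n$ there is an instance on $n$ nodes with $G\in\mathcal G$ for which every extended formulation of $\mathrm{conv}(S^{(G,I)})$ has size $2^{\Omega(n^{1/2})}$ in the first case, and $2^{\Omega(n^{1/4})}$ in the second.*

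*Proof:* Avis and Tiwary [1] show that there are Subset Sum instances for which the convex hull of

$$Y=\Big\{z\in\{0,1\}^N\ \Big|\ \sum_i\alpha_iz_i=\beta\Big\}$$

needs extended formulations of size $2^{\Omega(\sqrt N)}$. By Lemma 1 it suffices to construct, in polynomial time, a face sequence whose zero set projects onto $Y$. We use $O(N)$ nodes for combs and $O(N^2)$ nodes for stars.

**I. Combs.** Take continuous variables $s_0,\dots,s_N$. For $i=1,\dots,N$ add continuous variables $t_i,t'_i$, the edge $t_i+t'_i\ge\alpha_i$, a triangle from $t_i$ to $s_{i-1}$, a triangle from $t'_i$ to $s_i$, and teeth at $t_i$ and $t'_i$. Let $z_i$ be the integer variable of the tooth at $t_i$. Finally add integer variables $\zeta,\zeta'$ and the edges

$$\zeta+s_0\ge\tfrac14,\qquad \zeta'+s_N\ge\tfrac14+A-2\beta.$$

The graph is a string with teeth.

Let $f$ be the sum of all the functions $\varphi$ and $\chi$ and of the slacks of the remaining $N+2$ edges. Pairing each triangle with its tooth, Lemma 2 gives $f\ge0$. If $f=0$, then $s_{i-1}=|t_i|$ and $s_i=|\alpha_i-t_i|$, and these numbers lie in $[0,1/2]$. Hence $\zeta=\zeta'=0$ and $s_0=1/4$. Since $A<1/4$, induction gives $s_{i-1}>\alpha_i$ and

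$$s_i=s_{i-1}+\alpha_i-2\alpha_iz_i .$$

The last edge is tight, so $z\in Y$. Conversely, for $z\in Y$ this recursion, with $t_i=(2z_i-1)s_{i-1}$, extends by Lemma 2 to a cover with $f=0$.

**II. Stars.** Insert before each item a new item larger than $\beta$, rescale, and let $N$ now denote the new number of items. No solution uses an item of odd index.

Take a continuous center $\lambda$. For each of the two sequences (1) and each $j=1,\dots,N+1$, attach an arm that has the first $j-1$ folds, and so ends at its own variable $t_j$. If $j\le N$, put a tooth at this variable, with function $\chi_j$. If $j=N+1$, require this variable to be integer. The graph is a minor of a star.

The face sequence starts with the sum of the slacks of all first edges. Then, for $i=1,\dots,N$, it has the sum of the functions $\psi_i+\chi_i$ over all arms with an $i$th fold. Here $\chi_i$ is taken from the $i$th arm of the same sequence.

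Suppose the earlier functions vanish. By induction, all variables $t_i$ of the first sequence equal $\tau_i$, and those of the second equal $\tau_i'$. By Lemma 2 every term $\psi_i+\chi_i$ is then nonnegative. All terms vanish exactly when the $i$th folds are exact and the two teeth attain equality. This continues the induction.

On the zero set $|\tau_N|,|\tau'_N|\le1/2$. So the integers $\tau_{N+1},\tau'_{N+1}$ have absolute value less than one, and are zero. By Lemmas 2 and 3, the points of the zero set correspond to the solutions $\varepsilon$ of the Subset Sum instance, and every solution occurs. As $\varepsilon_{2i-1}=-1$, the sign of $\tau_{2i}$ is $\varepsilon_{2i}$. The integer variables of the even-numbered teeth of the first sequence therefore give the projection onto $Y$. □

## 4 Classes without large combs and stars

**Theorem 5** *Let $\mathcal G$ be a minor-closed class that omits some comb and some star. Then $\mathrm{MIC}(\mathcal G)$ can be solved in time $n^{O(\log n)}$ times a polynomial in the input size.*

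Fix $r$ such that neither $\mathrm{Comb}_r$ nor $\mathrm{Star}_r$ is in $\mathcal G$. Constants may depend on $r$. We may assume that $G\in\mathcal G$ is connected.

We use two results of Robertson and Seymour [15]. First, since $G$ excludes a planar minor, its treewidth is at most a constant $w$. Second, if a family of connected subgraphs of a graph of treewidth at most $w$ has no $R$ disjoint members, then some set of at most $R(w+1)$ nodes meets every member.

### 4.1 Structure

Since $\Delta_\ell$ has maximum degree at most three, a graph has a $\Delta_\ell$ minor exactly when it contains a subdivision of $\Delta_\ell$. We call such a subgraph an *$\ell$-chain*. A graph is *long* if it contains a $(12r+8)$-chain, and *short* otherwise.

**Lemma 6** *For fixed $\ell$, a graph on $n$ nodes with no $\ell$-chain has $n^{O(1)}$ paths.*

*Proof:* A *necklace* is a sequence of disjoint connected node sets with at least two edges between consecutive sets. A necklace with $2\ell$ sets yields a $\Delta_\ell$ minor: group the sets in consecutive pairs, and take in each pair a cycle that meets both sets.

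Bougeret, Jansen and Sau [5, Section 4] prove that graphs whose necklaces have bounded length have bounded *bridge-depth*. This parameter is zero only for the empty graph, and it is the maximum over the components. Every connected graph contains a tree $T$, all of whose edges are bridges, such that deleting $V(T)$ lowers the bridge-depth [5, Proposition 3.2].

A path meets $T$ in a subpath, if at all. It is therefore determined by at most two nodes of $T$ and at most two paths avoiding $T$. The lemma follows by induction on the bridge-depth. □

**Lemma 7** *Let $D\subseteq V$ be connected. There are no $r$ disjoint connected subgraphs $B_i$ of $G$ such that each $B_i$ meets $D$ or has a neighbor in $D$, and each $B_i\setminus D$ contains a $2r$-chain.*

*Proof:* Otherwise, join each chain to $D$ by a shortest path through $B_i$. On one side of the point where this path starts, the chain has at least $r$ cycles that avoid that point. Contracting $D$ gives a $\mathrm{Star}_r$ minor. □

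The next lemma is the key to the algorithm. It says that, after a bounded number of nodes are deleted, a connected set either misses a long component or covers all its edges.

**Lemma 8** *There is a constant $\kappa$ such that for every nonempty connected $C\subseteq V$ there is a set $X$, with $|X|\le\kappa$ and $X\cap C\ne\emptyset$, that has the following property. If a long component $K$ of $G\setminus X$ meets $C$, then every edge of $G$ with an end in $K$ has an end in $C$.*

*Proof:* An *exit* is a path $v,y,y'$ with $v\in C$ and $y,y'\notin C$. Let $R=r(2r^2+r+1)$.

**Claim:** *There are no $R$ disjoint connected long subgraphs that each contain an exit.*

Suppose $B_1,\dots,B_R$ are such subgraphs, with exits $v_i,y_i,y_i'$. Each $B_i\setminus\{y_i,y'_i\}$ contains a $(4r+2)$-chain $H_i$. Delete all the nodes $y_i,y_i'$ from $G$, and let $G'$ be the component containing $C$. By Lemma 7 with $D=C$, fewer than $r$ of the $H_i$ lie outside $G'$. Discard their indices.

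Let $T$ be a spanning tree of $G'$ that contains a spanning tree of every $H_i$. Let $D$ be a minimal subtree of $T$ that meets every $H_i$. Each leaf of $D$ is the only node of $D$ in some $H_i$, so $D$ has fewer than $r$ leaves by Lemma 7. Hence some path $P$ of $T$ meets at least $(R-r)/r=2r^2+r$ of the $H_i$. It meets each of them in a common subpath of $P$ and $H_i$.

If this subpath uses no edge of a cycle of $H_i$, then it meets at most two consecutive cycles, and $H_i\setminus V(P)$ contains a $2r$-chain. By Lemma 7 this happens fewer than $r$ times. We may therefore keep exactly $2r^2$ indices $i$ for which $P$ uses an edge of a cycle $Z_i$ of $H_i$. As $T$ contains all but one edge of $Z_i$, the path $P$ meets $Z_i$ in a subpath, and this subpath has two distinct ends.

Cut $P$ into $2r^2$ consecutive pieces, each containing one of the subpaths $P\cap H_j$. Let $D_j$ be the set of nodes whose nearest node on $P$, measured in $T$, lies in the piece of $H_j$. The sets $D_j$ are connected, they partition $V(G')$, and $D_j$ contains $H_j$.

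By Lemma 7, $D_j$ contains $v_i$ for fewer than $r$ indices $i\ne j$. So at least $2r$ of the sets $D_j$ contain some $v_i$. Take $2r$ of them, in their order along $P$. Contract the first, third, and so on, to single nodes, keeping at each an attached path $y_i,y'_i$. In the others keep $P$ and the cycle $Z_j$. This gives a $\mathrm{Comb}_r$ minor and proves the claim.

By the claim, a set $X_1$ of bounded size meets all connected long subgraphs that contain an exit. Let $K_1$ be a long component of $G\setminus X_1$ that meets $C$. Then $K_1\setminus C$ has no edge, since otherwise the connected graph $K_1$ would contain an exit.

Next consider the connected long subgraphs of $G\setminus X_1$ that have a neighbor in $X_1$. By Lemma 7, applied to single nodes, at most $r|X_1|$ of them are pairwise disjoint. So a set $X_2$ of bounded size meets them all.

Let $X$ consist of $X_1$, $X_2$ and one node of $C$. A long component $K$ of $G\setminus X$ that meets $C$ lies in some $K_1$ as above and has no neighbor in $X_1$. Every edge with an end in $K$ thus belongs to $K_1$, and has an end in $C$. □

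### 4.2 The algorithm

Rounding up a solution of the linear relaxation gives a cover. So the problem is unbounded if the relaxation is, and we may assume that the relaxation has an optimum $\bar x$. The following is a version of the proximity argument of Cook et al. [10].

**Lemma 9** *Some optimal cover $x$ satisfies $\|x-\bar x\|_\infty\le n$.*

*Proof:* Let $x$ be a cover, let $d=\bar x-x$, and suppose $\|d\|_\infty>n$. Some open interval $(\theta,\theta+1)\subseteq[0,\|d\|_\infty]$ contains no $|d_v|$. Put $g_v=\mathrm{sign}(d_v)$ if $|d_v|\ge\theta+1$, and $g_v=0$ otherwise.

Then $g_v=h(d_v)$ for an odd, nondecreasing, 1-Lipschitz function $h$. Hence $g_i+g_j$ lies between $0$ and $d_i+d_j$ for every edge $ij$. It follows that $x+g$ is a cover and that $\bar x-g$ is feasible for the relaxation, so $cg\le0$. Replacing $x$ by $x+g$ does not increase the cost and lowers $\|d\|_1$ by at least one. After finitely many steps $x$ lies in the compact set of covers with $\|x-\bar x\|_\infty\le n$. □

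Let $L=V\setminus I$. We may assume the following.

**A1)** Each variable is confined to an interval of length $2n+1$ with integer ends. We call the product of these intervals the *box*.

**A2)** When $x_I$ is fixed to an integer vector, the constraints involving $x_L$ that are tight at any one point are linearly independent.

**A3)** Distinct points of the box whose coordinates are multiples of $1/(2k)$ have distinct costs.

Lemma 9 gives A1). For the others, recall two standard facts on $0,\pm1$ matrices with at most two nonzeros per row. Inverses of nonsingular submatrices have entries in $\{0,\pm\frac12,\pm1\}$, and minimal dependencies among rows can be scaled to have coefficients $\pm1,\pm2$. In particular, once $x_I$ is fixed, all basic solutions have coordinates that are multiples of $1/(2k)$.

Make $c$ integral, number the edges, and subtract $\eta3^e$ from the requirement of edge $e$, for a small $\eta>0$ of polynomial encoding length. A dependency among tight constraints would involve an edge. The perturbation contributes to it a nonzero amount of absolute value less than $1/k$, which is impossible. This gives A2).

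The perturbation relaxes the problem, every basis that is feasible afterwards was feasible before, and its cost changes by less than $1/(2k)$. So an optimal $x_I$ for the new problem is optimal for the old one, and $x_L$ is recovered by linear programming. Finally update $k$ and perturb $c$ lexicographically to obtain A3).

There is now a unique optimum $x^*$, and $x^*_L$ is a vertex of the polytope obtained by fixing $x_I=x^*_I$. Below, *tight* means tight at $x^*$.

**Lemma 10** *Let $|X|\le\kappa$, and let $W$ be the union of the short components of $G\setminus X$. For each $v\in W$ one can compute in polynomial time a list $\Lambda_v$ of $n^{O(1)}$ affine functions on $\mathbb R^X$, one of which takes the value $x^*_v$ at $x^*_X$. For $v\in I$ the list consists of integer constants.*

*Proof:* For $v\in I$ use A1). For $v\in L$, consider the component containing $v$ in the graph of tight edges on $W\cap L$. Since $x_L^*$ is a vertex, this component has a tight bound, a tight edge to $I\cup X$, or an odd cycle.

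In each case $x^*_v$ is determined by a path of $G[W]$ starting at $v$, one further constraint, and possibly an integer from A1) or a coordinate of $x^*_X$. By Lemma 6 there are polynomially many possibilities, and they can be enumerated by extending paths one edge at a time. □

The next argument is in the spirit of the upper bounds for parametric shortest paths in [2, 12], and of the cell counting for parallel algorithms in [14].

**Lemma 11** *For $X$ and $W$ as in Lemma 10, one can compute, within the time bound of Theorem 5, a list of $n^{O(\log n)}$ edge sets that includes the set of tight edges of $G[X\cup W]$.*

*Proof:* For $\xi\in\mathbb R^X$, set $x_X=\xi$ and consider the problem of choosing $f_v\in\Lambda_v$, $v\in W$. The values $x_v=f_v(\xi)$ must satisfy all constraints involving $W$ and have least cost. For $\xi=x^*_X$, every optimal choice gives $x^*_W$.

The graph $G[W]$ has a rooted binary tree decomposition of bounded width and depth $O(\log n)$, computable in polynomial time [4]. We run the usual dynamic program on it for all $\xi$ at once.

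For each bound or edge in $X\cup W$, and each choice of functions for its nodes in $W$, the slack is an affine function of $\xi$. Partition $\mathbb R^X$ into cells according to the signs of all these functions. As the dimension is bounded, there are $n^{O(1)}$ cells. Within a cell, whether a choice satisfies a constraint, and whether it does so with equality, does not depend on $\xi$.

Process the decomposition one level at a time, from the bottom. We maintain that, on each cell, every finite table entry computed so far is attained by one fixed partial choice, and so is affine. Computing the whole next level on a given cell requires only comparisons among polynomially many affine functions. Refining the cell by the outcomes of all these comparisons produces $n^{O(1)}$ cells, which can be listed by linear programming.

At the end there are $n^{O(\log n)}$ cells, each with an optimal choice or with no feasible choice. For each optimal choice, output the edges that it satisfies with equality. □

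*Proof of Theorem 5.* Let $C$ be a component of the graph of tight edges on $L$. By A2), at most $|C|$ tight constraints involve $C$, and at least $|C|-1$ of them are edges within $C$. So at most one tight edge joins $C$ to $I$.

Take $X$ from Lemma 8 and define $W$ as above. Let $U$ consist of $C$ and of all continuous nodes in the long components of $G\setminus X$ that meet $C$. By Lemma 8, all neighbors of $U\setminus C$ lie in $C$.

Consider the linear program in $x_U$ with objective $c_Ux_U$ and with the following constraints: the bounds, the edges of $G[U]$, and the tight edge from $C$ to $I$, if there is one, with its integer end fixed as in $x^*$. The point $x^*_U$ is feasible, and the program includes every tight constraint that involves $U$. So $x_U^*$ is optimal, for otherwise a small step towards a better solution would improve $x^*$. By A3) it is the only optimum.

This linear program is determined by:

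- the sets $X$ and $C\cap X$;
- the set of tight edges of $G[X\cup W]$;
- the long components of $G\setminus X$ that meet $C$;
- at most one edge to $I$ and the value of its integer end.

Indeed, $C\cap W$ consists of the nodes of $W$ reachable from $C\cap X$ along tight edges of $G[(X\cup W)\cap L]$. By Lemma 7, $G\setminus X$ has at most $r|X|$ long components. With Lemma 11 we can therefore enumerate $n^{O(\log n)}$ candidates that include the correct data for every $C$.

Solving all these linear programs gives, for each $v\in L$, a list of $n^{O(\log n)}$ values containing $x^*_v$. For $v\in I$ such a list comes from A1). Dynamic programming over these lists, on a tree decomposition of $G$ of bounded width, finds $x^*$. □

**Corollary 12** *Let $\mathcal G$ be minor-closed.*

*(i) Unless every problem in NP can be solved in quasi-polynomial time, $\mathrm{MIC}(\mathcal G)$ is NP-hard if and only if $\mathcal G$ contains all combs or all stars.*

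*(ii) If $\mathcal G$ omits some chain, then $\mathrm{MIC}(\mathcal G)$ is polynomial. If $\mathcal G$ contains all chains and is closed under adding pendant edges, then $\mathrm{MIC}(\mathcal G)$ is NP-hard.*

*Proof:* Part (i) combines Theorems 4 and 5. If $\mathcal G$ omits $\Delta_r$, then all its graphs are short. Lemma 10 with $X=\emptyset$ then gives lists of polynomial length for the final dynamic program. In the last case $\mathcal G$ contains all combs. □

## 5 A class of intermediate complexity

Consider the graphs $G_0\cup H$ in which $H$ is a string, $G_0$ and $H$ share exactly one node $\lambda$, and $G_0\setminus\{\lambda,o\}$ is a forest for some node $o$ of $G_0$. Let $\mathcal G^*$ be the class of their minors.

**Theorem 13** *The class $\mathcal G^*$ omits $\mathrm{Comb}_{11}$ and $\mathrm{Star}_{11}$, so Theorem 5 applies to it. Unless ETH fails, $\mathrm{MIC}(\mathcal G^*)$ cannot be solved in time $\nu^{o(\log\nu)}$, where $\nu$ is the input size.*

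In Section 3 each fold was cancelled by a tooth. Here we cancel $m$ folds at a time, using a tree that reads the digits of $\lambda$ in base $2^m$. The tree doubles with each digit, so $2^{O(m)}$ nodes handle $m^2$ folds. The doubling is modeled on the lower bounds for parametric shortest paths of Carstensen [6], Mulmuley and Shah [14], and Gajjar and Radhakrishnan [11].

We also use the identity

$$2a_i|\tau_i|-a_i^2=\tau_i^2-\tau_{i+1}^2,\tag{2}$$

which underlies the sawtooth approximation of the square [16].

**Lemma 14** *Consider consecutive folds $i=i_0,\dots,i_1$ of an arm, with $t_{i_0}=\tau_{i_0}$. Let $\omega_{i_0},\dots,\omega_{i_1}$ be weights with $\omega_i>\sum_{j>i}\omega_j$ for all $i$. Then $\sum_i\omega_i\psi_i\ge\sum_i\omega_i|\tau_i|$, with equality if and only if all these folds are exact.*

*Proof:* Let $\epsilon_i=\psi_i-|t_i|\ge0$. By Lemma 2, $|t_j-\tau_j|\le\sum_{i<j}\epsilon_i$. Hence

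$$\sum_j\omega_j\psi_j\ge\sum_j\omega_j|\tau_j|+\sum_i\epsilon_i\Big(\omega_i-\sum_{j>i}\omega_j\Big).$$

Equality in the lemma forces all $\epsilon_i=0$. Conversely, exact folds give $\psi_i=|\tau_i|$. □

### 5.1 Counters

In building $G_0$ we may use constraints $\pm x\pm x'\ge b$. Indeed, a new continuous node $\tilde x$ with the edge $x+\tilde x\ge0$ stands for $-x$ once the slack of that edge is put at the head of the face sequence. This only subdivides edges, and doing it twice removes parallel edges. In the same way, a tight triangle with zero requirements fixes a node $o$ at $0$, so bounds can be written as constraints involving $o$.

We impose $0\le\lambda\le1$ and fix a positive integer $D$. We call a quantity *affine* if it agrees with an explicit affine function on the zero set of the face sequence built so far.

**Counters.** A counter is a variable $0\le x\le1$ with integer variables $z_\theta\ge x-(\theta-1)/D$, $\theta=1,\dots,D$. Its *value* is $p=Dx$. We have $\sum_\theta z_\theta\ge\lceil p\rceil$, and we add $\sum_\theta z_\theta-p$ to the face sequence. This function vanishes exactly when $p\in\{0,\dots,D\}$ and each $z_\theta$ is the indicator $[p\ge\theta]$. Every function of $p$ is now affine.

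**Products.** For each $z_\theta$ add continuous variables $u,u'$ with

$$u\le z_\theta,\quad u\le\lambda,\qquad u'\le z_\theta,\quad u'\le1-\lambda.$$

The function $z_\theta-u-u'$ is nonnegative, and it vanishes exactly when $u=z_\theta\lambda$ and $u'=z_\theta(1-\lambda)$. After adding these functions to the sequence, $p\lambda$ is affine.

**Squares.** To *link* two counters $p,p'$, insert $D-1$ new counters and require $p=p_0\le p_1\le\dots\le p_D=p'$. Put $g(\theta,i)=2(\theta+i-D)-1$ if $\theta+i>D$, and $g(\theta,i)=D^2$ otherwise. The quantity

$$Q=\sum_{\theta=1}^D\sum_{i=1}^D g(\theta,i)\big([p_i\ge\theta]-[p_{i-1}\ge\theta]\big)$$

is affine. We claim that

$$Q\ge(p'-p)^2,\quad\text{and equality can be attained whenever }p\le p'.\tag{3}$$

This is clear if $p=p'$. Otherwise $Q=\sum_{\theta=p+1}^{p'}g(\theta,i(\theta))$, where $i(\theta)$ is the first index with $p_i\ge\theta$, and all terms are positive. If $i(p+1)<D-p$, the first term is already $D^2$. If not, then $i(\theta)\ge D-p$ for all these $\theta$, and so $Q\ge\sum_{\theta=p+1}^{p'}(2(\theta-p)-1)=(p'-p)^2$. A single jump from $p$ to $p'$ at index $D-p$ gives equality.

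### 5.2 Proof of Theorem 13

**I. The excluded minors.** Let $C$ be a connected set in a string. There are at most two disjoint connected sets, each with at least two nodes, that avoid $C$ and have a neighbor in $C$. Indeed, either $C$ is a single node of degree two, or it meets the spine in an interval and each such set contains a spine node next to that interval. In particular $\mathrm{Comb}_3$ is not a minor of a string.

Deleting two nodes from $\mathrm{Comb}_{11}$ leaves a copy of $\mathrm{Comb}_3$. Deleting $\lambda$ and $o$ from $G_0\cup H$ leaves trees and subgraphs of a string. So $\mathrm{Comb}_{11}\notin\mathcal G^*$.

In a $\mathrm{Star}_{11}$ minor of $G_0\cup H$, three of the chains would avoid $\lambda$ and $o$. As they contain cycles, they would lie in $H\setminus\{\lambda\}$. The branch set of the center would meet $H$ in a connected set adjacent to all three, which is impossible.

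**II. The instance.** Take a Subset Sum instance with $m(m-1)$ items. Insert zero items in positions $m,2m,\dots,m^2$, so that $N=m^2$, and scale as in Section 2.

Attach two arms at $\lambda$ with the offsets (1), and give the second an extra fold with offset $0$. These arms form $H$. Add the slacks of their first edges to the face sequence.

Build a rooted tree as follows. The root has rank $m$, and a node of rank $j$ has one child of each rank $0,\dots,j-1$. The edge to a child of rank $j-1$ has *level* $j$. The tree has $2^m$ nodes, and each end of an edge of level $j$ is joined to one of its children by an edge of level $l$, for every $l<j$.

Let $D=m2^m$. Put a counter $p_v$ at each node $v$, and link it to the counter of each child $w$, with function $Q_{vw}$. Deleting $\lambda$ and $o$ from this part of the graph leaves a forest. So the whole graph is in $\mathcal G^*$, and it has $2^{O(m)}$ nodes.

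**III. Reading the digits.** For $0\le\lambda\le1$, induction shows that $|\tau_i|$ is the distance from $\lambda$ to the odd multiples of $2^{-i}$. Let $h_j=2^{-jm}$ and $\rho_j=|\tau_{jm+1}|$. Then $\rho_j$ is the distance from $\lambda$ to the odd multiples of $h_j/2$.

We extend the face sequence by functions $f_1,\dots,f_m$ so that the following hold once $f_1,\dots,f_j$ vanish.

(a) The first $jm$ folds of the first arm are exact.

(b) For each $l\le j$, all edges $vw$ of level $l$ have the same difference $e_l=p_w-p_v$, and $Q_{vw}=e_l^2$.

(c) $\sigma_j\le\lambda\le\sigma_j+h_j$, where $\sigma_j=\sum_{l\le j}2e_lh_l$.

These hold for $j=0$. Assume them for $j-1$. By Lemma 14 and (2),

$$\Phi_j:=\sum_{i=(j-1)m+1}^{jm}(2a_i\psi_i-a_i^2)\ \ge\ \rho_{j-1}^2-\rho_j^2 .\tag{4}$$

Let $vw$ be an edge of level $j$, and put

$$e=p_w-p_v,\qquad R=\lambda-\sigma_{j-1}-\tfrac12h_{j-1},\qquad \delta=2eh_j+\tfrac12(h_j-h_{j-1}).$$

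By (c), $|R|=\rho_{j-1}$. Also $R-\delta=\lambda-(\sigma_{j-1}+2eh_j+h_j/2)$, and the number in parentheses is an odd multiple of $h_j/2$. Therefore

$$\delta^2-2\delta R=(R-\delta)^2-R^2\ \ge\ \rho_j^2-\rho_{j-1}^2.\tag{5}$$

Equality holds exactly when $\lambda-\sigma_{j-1}\in[2eh_j,(2e+1)h_j]$. These intervals are disjoint for different integers $e$.

We next check that $eR=p_wR-p_vR$ is affine. For $l<j$, let $v'$ be the child of $v$ along an edge of level $l$. By (b),

$$p_ve_l=p_v(p_{v'}-p_v)=\tfrac12\big(p_{v'}^2-p_v^2-Q_{vv'}\big),$$

which is affine. Since $p_v\lambda$ is affine, so is $p_vR$. The same argument applies to $w$.

As $e$ and $R$ are affine too, the left side of (5) equals $4h_j^2e^2$ plus an affine quantity. Replace $e^2$ by $Q_{vw}$, and call the resulting affine function $F_{vw}$. Define

$$f_j=\sum_{vw\text{ of level }j}(F_{vw}+\Phi_j).$$

By (3), (4) and (5), each term is nonnegative, and it vanishes exactly when all three hold with equality. This gives (a), (b) and (c) for $j$.

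**IV. The test.** Let $\gamma=3\cdot2^{-N-2}$. Since $2A<2^{-N-2}$, we have

$$2a'_i-\sum_{i<j\le N}2a'_j\ge2^{-N}-2A>\gamma,\qquad |\tau'_{N+1}|\le|\tau_{N+1}|+2A<\gamma .$$

The first inequality allows us to apply Lemma 14 to the second arm. With (2) it gives

$$\Phi':=\sum_{i=1}^N\big(2a'_i\psi'_i-(a_i')^2\big)+\gamma\psi'_{N+1}\ \ge\ (\tau_1')^2-(\tau'_{N+1})^2+\gamma|\tau'_{N+1}|.$$

By (a) and (2), $\sum_j\Phi_j=\tau_1^2-\tau_{N+1}^2$. Moreover $(\tau'_1)^2-\tau_1^2$ is an affine function of $\lambda$. We end the face sequence with

$$f_{m+1}=\Phi'-\sum_j\Phi_j-\big((\tau_1')^2-\tau_1^2\big)\ \ge\ \tau_{N+1}^2+|\tau'_{N+1}|\big(\gamma-|\tau'_{N+1}|\big)\ \ge\ 0 .$$

At a point of the zero set we have $\tau_{N+1}=\tau'_{N+1}=0$, so the Subset Sum instance is solvable by Lemma 3.

Conversely, let $\varepsilon$ be a solution. We may take $\varepsilon_i=1$ for the inserted zero items. Put

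$$\lambda=\tfrac12-\sum_i\varepsilon_ia_i=\sum_i\frac{1-\varepsilon_i}2\,2^{-i}+2^{-N-1}.$$

The first $m$ digits of $\lambda$ in base $2^m$ are even; call them $2e_1,\dots,2e_m$. Give the root counter the value $0$, and let the value grow by $e_j$ along each edge of level $j$. All values are at most $D$. Make all folds exact and attain equality in (3). Then every function of the face sequence vanishes.

**V. The running time.** By the sparsification lemma [13] and the usual reduction from 3-SAT, ETH implies that Subset Sum with $N$ items of $O(N)$ bits cannot be solved in time $2^{o(N)}$. By Lemma 1, we have reduced it to $2^{O(m)}$ instances of $\mathrm{MIC}(\mathcal G^*)$ of size $\nu=2^{O(m)}$, where $m=O(\sqrt N)$. An algorithm with running time $\nu^{o(\log\nu)}$ would solve it in time $2^{o(N)}$. □

## 6 Final remarks

The hardness results for combs, stars and $\mathcal G^*$ need large denominators. By Lemma 9 and the half-integrality noted in Section 4.2, each variable can be restricted to $O(nk)$ values. On graphs of bounded treewidth, dynamic programming therefore runs in time polynomial in $k$ and the input size. On trees the dependence on $k$ can be removed, while on combs and stars it cannot, unless P = NP.

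Two questions remain open. The first is to decide which of the classes in Theorem 5 admit polynomial algorithms. Corollary 12 and Theorem 13 show that, under ETH, some do and some do not.

The second is to characterize the minor-closed classes with extended formulations of polynomial size. Theorem 4 rules out those that contain all combs or all stars. We do not know the answer for the minors of chains.
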